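# The Price of a Small First Stage in Adaptive Designs for Non-Linear Models with Normal Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** A smooth real function of the parameter of a non-linear Gaussian regression is estimated from $n$ observations collected in stages. The smallest average mean squared error, over all designs and all estimators, is expanded to second order with exact constants. Nothing is assumed about the rank, uniqueness or smoothness of the locally optimal design. A first stage of size $n_1$, with $1\ll n_1\ll n^{2/3}$, costs a multiple of $n/\sqrt{n_1}$ observations. The best two-stage procedure costs a multiple of $n^{2/3}$, and three stages reach the constant of fully sequential sampling. The constants can be positive only when the optimal design is singular, as it is for the minimum effective dose in the Emax model. There, the usual first stage of size $\sqrt n$ has the wrong order. Adaptation is also shown to reverse the sign of the leading bias of the maximum likelihood estimator.

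## 1. Introduction

In a non-linear model the best design depends on the parameter that the experiment is meant to estimate. A two-stage procedure spends $n_1$ of its $n$ observations on learning that design. This paper determines what the procedure must lose, how the loss depends on $n_1$, and what further stages can recover.

Flournoy, May and Tommasi [8], following [10, 11], keep $n_1$ fixed and prove that the maximum likelihood estimator (MLE) has a normal mixture limit. They compare adaptive and fixed designs by simulation in the Emax model, and suggest bias corrections based on the Cox–Snell formula [4]. For growing $n_1$, expansions of the information matrix [5, 11, 16] indicate a relative loss of order $1/n_1+n_1/n$, and hence a first stage of order $\sqrt n$.

These analyses invert the information matrix of the locally optimal design. When the target is a single function of the parameter, that matrix is often singular. Examples are the minimum effective dose [6] and the usual pharmacokinetic summaries [1]. Least squares can behave irregularly near such designs [13], and several regularizations have been proposed [14, 15]. Qian et al. [17] linearize a target at a preliminary estimate in quantum sensing, and balance the quadratic remainder against the cost of the first step. The same balance underlies the upper bound below. None of these works gives the smallest possible loss. Second-order rates and finite pilots have been studied for the different problem of allocating treatments [12, 18].

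Here the loss is found, to the orders stated in the abstract, for every smooth identifiable model and every smooth scalar target with non-vanishing gradient. In the singular case the relative loss from a small first stage can be of order $n_1^{-1/2}$ instead of $n_1^{-1}$. The first stage must then have order $n^{2/3}$. The lower bounds use the integration by parts behind Bayesian Cramér–Rao inequalities [2, 9]. It is applied to a data-dependent affine vector field, which captures the quadratic term as Bhattacharyya's bound does.

Section 2 fixes the notation, and Section 3 describes the procedures and their likelihood. The theorems are proved in Section 4. Section 5 computes the constants for the Emax model, and Section 6 concludes.

## 2. Background and Notation

The observations follow
$$y_j=\eta(x_j,\theta)+\varepsilon_j,\qquad j=1,\dots,n,$$
with independent $N(0,1)$ errors. Any known variance reduces to this by rescaling. The points $x_j$ lie in a compact Euclidean set $\mathcal X$, and $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^p$. The target is $\psi(\theta)\in\mathbb R$.

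Both $\psi$ and $\eta(x,\cdot)$ are $C^3$ near $\Theta$, and $\eta$ and these derivatives are jointly continuous. Write $f(x,\theta)=\nabla\eta(x,\theta)$ and $c(\theta)=\nabla\psi(\theta)$. For every $\theta$, it is assumed that $c(\theta)\ne0$ and that the vectors $f(x,\theta)$ span $\mathbb R^p$. The argument $\theta$ is often omitted.

An *allocation* is a finitely supported nonnegative measure $\nu$ on $\mathcal X$, with mass $|\nu|$ and information $M(\nu,\theta)=\int ff^Td\nu$. A *design* has mass one, and $[x]$ is the unit mass at $x$. An allocation is *identifying* if $M(\nu,\theta)$ is nonsingular throughout $\Theta$ and the means at its support points determine $\theta$. By compactness, it then satisfies
$$\int\{\eta(x,\theta)-\eta(x,\theta')\}^2d\nu\ge C^{-1}|\theta-\theta'|^2. \tag{1}$$

For signed measures $\mu$ with total variation $\|\mu\|$, put
$$\|b\|_\theta=\min\Big\{\|\mu\|:\int f\,d\mu=b\Big\},\qquad \rho=\|c\|_\theta,\qquad v=\rho^2 .$$
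These norms are uniformly equivalent to the Euclidean norm. Call $\mu$ *optimal* if it attains $\|c\|_\theta$. Elfving's theorem [7] states that $v$ is the minimum of $c^TM(\xi)^-c$ over the designs with $c$ in the range of $M(\xi)$. It also states that $|\mu|/\rho$ attains this minimum when $\mu$ is optimal. Thus $v/n$ is the variance promised by the locally optimal design.

The subdifferential of $\frac12\|\cdot\|_\theta^2$ at $c$ is
$$\Lambda(\theta)=\{\lambda:\lambda^Tc=v,\ |\lambda^Tf(x)|\le\rho\text{ for all }x\},$$
so that
$$\|c+tb\|_\theta=\rho+\frac t\rho\max_{\lambda\in\Lambda}\lambda^Tb+o(t),\qquad t\downarrow0. \tag{2}$$
Define the curvature matrices
$$Q_\mu(\theta)=\nabla^2\psi-\int\nabla^2\eta\,d\mu,\qquad \mathcal Q(\theta)=\{Q_\mu(\theta):\mu\text{ optimal}\}.$$
The sets $\Lambda(\theta)$ and $\mathcal Q(\theta)$ are nonempty, convex, compact and uniformly bounded. By Carathéodory's theorem, measures with at most $L=L(p)$ atoms suffice for both $\|\cdot\|_\theta$ and $\mathcal Q$. All selections below are made from compact sets with Borel graph, and are taken to be Borel.

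The following envelope formula replaces regularity assumptions on the optimal design.

**Lemma 1.** *The function $v$ is Lipschitz. For almost every $\theta$, $\nabla v(\theta)=2Q\lambda$ for all $Q\in\mathcal Q(\theta)$ and all $\lambda\in\Lambda(\theta)$.*

**Proof.** Let $\mu$ be optimal at $\theta$, with $Q=Q_\mu(\theta)$. Then
$$c(\theta')-\int f(x,\theta')d\mu=Q(\theta'-\theta)+O(|\theta'-\theta|^2).$$
Multiplying by $\lambda'\in\Lambda(\theta')$ gives
$$\rho(\theta')\{\rho(\theta')-\rho(\theta)\}\le\lambda'^TQ(\theta'-\theta)+C|\theta'-\theta|^2 .$$
Hence $\rho$ is Lipschitz, and $\Lambda$ and $\mathcal Q$ have closed graphs.

Take Borel selections $\lambda_1,\lambda_2,\dots$ that are dense in $\Lambda(\theta)$ for each $\theta$. At almost every $\theta$, $\rho$ is differentiable and all the $\lambda_i$ are approximately continuous. At such a point, $(\rho\nabla\rho-Q\lambda_i)^Tu\le o(|u|)$ as $u\to0$ through a set of density one. That set meets every open cone arbitrarily near the origin, so $\rho\nabla\rho=Q\lambda_i$ for all $i$. ∎

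## 3. Multistage adaptive designs and their risk

A *$k$-stage procedure* takes $n$ observations in at most $k$ batches and returns an estimate $\hat\psi$. The size and the points of each batch may depend on the earlier batches and on an independent randomizer. The case $k=n$ is fully sequential. A *first stage $(n_1,\xi_1)$* takes $\lceil n_1\xi_1(x)\rceil$ observations at each $x$.

For a probability density $\pi$ on $\Theta$, put
$$r=\int E_\theta\{\hat\psi-\psi(\theta)\}^2\pi(\theta)d\theta,\qquad V=\int v\pi .$$
Let $r_n^{(k)}$ be the infimum of $r$ over $k$-stage procedures. Let $r_n(n_1,\xi_1)$ be its infimum over two-stage procedures with first stage $(n_1,\xi_1)$. A risk $V/(n-d)$ corresponds to a loss of $d$ observations.

Expectations without a subscript include $\theta\sim\pi$. The notation $X=O_*(a_n)$ means that every moment of $|X|/a_n$ is bounded in $n$.

### 3.1 Likelihood and information

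The design rule contributes no factor involving $\theta$ to the likelihood. The posterior density is therefore proportional to $\pi e^{-\ell}$, where $\ell(\theta)=\frac12\sum_j\{y_j-\eta(x_j,\theta)\}^2$. Put
$$S=\nabla\ell(\theta),\qquad s=\nabla\log\pi(\theta),\qquad J(\theta)=\sum_jf(x_j,\theta)f(x_j,\theta)^T .$$
Suppose that $\pi$ is $C^1$ with compact support inside $\Theta$. For any $\phi$ that is $C^1$ in $\theta$ and may depend on the data, integration by parts gives
$$E[\phi\,(S-s)\mid\text{data}]=E[\nabla\phi\mid\text{data}]. \tag{3}$$

Call a sample *$m$-identifying* if two conditions hold:

- It consists of a bounded number of groups of replicates, and the point and size of each group are fixed before it is observed.
- Its counting measure always dominates $m\nu'$, for a fixed identifying allocation $\nu'$.

The standardized error sums $\chi_g$ of the groups are standard normal. The MLE $\hat\theta$ over $\Theta$ satisfies $\sum_j\{\eta(x_j,\hat\theta)-\eta(x_j,\theta)\}^2\le4\sum_g\chi_g^2$. By (1),
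$$\hat\theta-\theta=O_*(m^{-1/2})\quad\text{uniformly in }\theta. \tag{4}$$

## 4. Asymptotic Properties

The following assumptions are in force.

**A1.** There is an identifying allocation $\nu_0$. It is scaled so that $M(\nu_0,\theta)\ge I$ on $\Theta$.

**A2.** The density $\pi$ is $C^1$, has compact support in the interior of $\Theta$, and satisfies $E|s|^4<\infty$.

The cost of observations taken away from the optimal design is measured by
$$G(\nu,\theta)=\max_{\lambda\in\Lambda(\theta)}\int\{v-(\lambda^Tf)^2\}\,d\nu .$$
It is sublinear and nondecreasing in $\nu$, and $0\le G\le v|\nu|$. The error left by curvature is measured, for $\alpha\in\{0,1\}$, by
$$\Psi_\alpha(Q,\Sigma,\Sigma_1)=\operatorname{tr}(Q\Sigma Q\Sigma_1)-\tfrac\alpha2\operatorname{tr}(Q\Sigma Q\Sigma).$$
On nonnegative definite matrices with $\alpha\Sigma\le\Sigma_1$, this function is at least $\frac12\Psi_0$. It is also nondecreasing there in $\Sigma$ and in $\Sigma_1$, since its gradients are $Q(\Sigma_1-\alpha\Sigma)Q$ and $Q\Sigma Q$.

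For identifying $\nu_1$, define
$$\kappa_\alpha(\nu_1,\theta)=\inf_{\nu\ge\alpha\nu_1,\ Q\in\mathcal Q(\theta)}\big\{G(\nu,\theta)+\Psi_\alpha\big(Q,M(\nu)^{-1},M(\nu_1)^{-1}\big)\big\},$$
and $K_\alpha(\nu_1)=\int\kappa_\alpha(\nu_1,\theta)\pi(\theta)d\theta$. Infima in these definitions, and in Theorem 1, run over identifying allocations. By monotonicity,
$$\kappa_*(\theta):=\inf_{\nu_1}\kappa_1(\nu_1,\theta)=\inf_{\nu,\,Q\in\mathcal Q(\theta)}\Big\{G(\nu,\theta)+\tfrac12\operatorname{tr}\big[(QM(\nu)^{-1})^2\big]\Big\}.$$
By continuity, $\nu$ may be restricted in each formula to a countable family that does not depend on $\theta$ and whose members dominate positive multiples of $\nu_0$. These functions are thus Borel in $\theta$, and they are bounded.

**Theorem 1.** *Let $\xi_1$ be an identifying design, and let $n\to\infty$.*

*(a) If $n_1\to\infty$ and $n_1=o(n^{2/3})$, then*
$$r_n(n_1,\xi_1)=\frac Vn+\frac{K_0(\xi_1)+o(1)}{n\sqrt{n_1}} .$$

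*(b) If $n_1=tn^{2/3}$ with $t>0$ fixed, then*
$$r_n(n_1,\xi_1)=\frac Vn+\frac{K_1(t\xi_1)+o(1)}{n^{4/3}} .$$

*(c) Over all two-stage procedures,*
$$n^{4/3}\Big(r_n^{(2)}-\frac Vn\Big)\to\inf_{\nu_1}\int\kappa_1(\nu_1,\theta)\pi(\theta)d\theta .$$

*(d) Uniformly in $3\le k\le n$,*
$$n^{4/3}\Big(r_n^{(k)}-\frac Vn\Big)\to\int\inf_{\nu_1}\kappa_1(\nu_1,\theta)\pi(\theta)d\theta .$$

**Proof.** In case (a) put $\alpha=0$ and $\delta=n_1^{-1/2}$. In the other cases put $\alpha=1$ and $\delta=n^{-1/3}$. Let $m=n\delta$. Then $m\delta^2=1$ if $\alpha=1$, and $m\delta^2\to\infty$ if $\alpha=0$. In particular $n^{-1/2}\le\delta^{3/2}$ eventually.

Each assertion gives the limit of $(n/\delta)(r-V/n)$. Steps 1–4 prove the lower bounds, and Steps 5–7 the upper bounds.

*Step 1: an information inequality.* It suffices to consider procedures with $r\le V/n+O(\delta/n)$ and $\hat\psi\in\psi(\Theta)$. Fix $\gamma\in(0,1)$; remainder terms may depend on it. Let
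$$Z=\theta-\Delta,\qquad \Delta\sim N(0,\tau^2I),\qquad\tau^2=\delta^2/\gamma,$$
with $\Delta$ independent of everything else. The procedure does not see $Z$. Since $\pi$ is $C^1$ with compact support and $\Delta$ is centred, the density $\pi_Z$ of $Z$ satisfies
$$\pi_Z\le\max\pi,\qquad\|\pi_Z-\pi\|_{L^1}=o(\delta). \tag{5}$$
Calculations at $Z$ are restricted to the event $Z\in\Theta$. Off that event, the quantities evaluated at $Z$ and the fields $u$ below are set to zero.

Let $\mathcal D$ be generated by $Z$, the randomizer and all observations. Identity (3) holds given $\mathcal D$ once $|\theta-Z|^2/(2\tau^2)$ is added to $\ell$. By Burkholder's inequality,
$$S=\tau^{-2}\Delta-\sum_j\varepsilon_jf(x_j,\theta)=O_*(\sqrt n),\qquad \nabla^2\ell=J(\theta)+\tau^{-2}I+O_*(\sqrt n).$$

Let $u$ be a vector field, affine in $\theta$ with $\mathcal D$-measurable coefficients. Suppose that $u=O_*(1/n)$ and that its Jacobian $A$ is $O(1/m)$. Then
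$$r\ge E\big[2u^Tc(\theta)-u^T\{J(\theta)+\gamma mI\}u-\operatorname{tr}A^2\big]-O(n^{-3/2}). \tag{6}$$

To prove this, put $T=u^TS-\operatorname{tr}A$. By (3), $E[\phi(T-u^Ts)]=E[u^T\nabla\phi]$. Here $T=O_*(n^{-1/2})$, and $u^Ts$ is $O(1/n)$ in $L^2$. The choice $\phi=\psi-\hat\psi$ gives
$$r\ge2E[u^Tc]-E(T-u^Ts)^2 .$$
The choice $\phi=T$ gives
$$E(T-u^Ts)^2=E[u^T\nabla^2\ell\,u+(Au)^TS]+O(n^{-3/2}).$$
Applying (3) to the field $Au$ gives $E[(Au)^TS]=E\operatorname{tr}A^2+O(1/(mn))$. Since $\tau^{-2}\le\gamma m$, (6) follows.

*Step 2: posterior covariances.* In cases (a)–(c), let $\mathcal D_1$ be generated by $Z$, the randomizer and the first batch. In case (d), let $\mathcal D_1=\mathcal D$. In every case all the $x_j$ are $\mathcal D_1$-measurable.

Write $\delta^{-2}\nu_1$ for the counting measure of the observations in $\mathcal D_1$, and $m\nu$ for that of all observations. Then $\nu\ge\alpha\nu_1$. Put
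$$\Sigma_1=\delta^2\{M(\nu_1,Z)+\gamma I\}^{-1},\qquad \Sigma=m^{-1}\{M(\nu,Z)+\gamma I\}^{-1},$$
$$e_1=\theta-E[\theta\mid\mathcal D_1],\qquad e=\theta-E[\theta\mid\mathcal D].$$
Both $e_1$ and $e$ are $O_*(\delta)$. The claim of this step is that, with remainders in $L^1$,
$$E[e_1e_1^T\mid\mathcal D_1]=\Sigma_1+O(\delta^{5/2}),\qquad E[ee^T\mid\mathcal D]=\Sigma+O(\delta^{5/2})\ \text{ if }\alpha=1. \tag{7}$$

Let $f_j=f(x_j,Z)$ and $d_j=f(x_j,\theta)-f_j$. Let $R_j=\eta(x_j,\theta)-\eta(x_j,Z)-f_j^T\Delta$. The version of $S$ based on $\mathcal D_1$ is
$$S_1=\Sigma_1^{-1}\Delta-\sum f_j\{y_j-\eta(x_j,Z)\}+\sum f_jR_j-\sum\varepsilon_jd_j,$$
where the sums have $O(\delta^{-3})$ terms. Now $\Sigma_1=O(\delta^2)$, and
$$\Big|\Sigma_1^{1/2}\sum f_jR_j\Big|^2\le\sum R_j^2=O_*(\delta),\qquad \sum\varepsilon_jd_j=O_*(\delta^{-1/2}).$$
The second bound holds because the sum is a martingale given $\theta$ and $Z$. Thus $\Sigma_1S_1$ equals $e_1$ plus a $\mathcal D_1$-measurable vector plus $O_*(\delta^{3/2})$.

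Multiply by $e_1^T$ and condition on $\mathcal D_1$. By (3), $E[S_1e_1^T\mid\mathcal D_1]=I+E[se_1^T\mid\mathcal D_1]$, which gives the first claim. If $\alpha=1$, then $n=\delta^{-3}$, and the same argument applies to $\mathcal D$.

*Step 3: the design is nearly optimal.* Write $J=J(Z)$, and let $\lambda\in\Lambda(Z)$ minimize $\lambda^TJ\lambda$. Put
$$\mu=\frac1n\sum_j(\lambda^Tf_j)[x_j],\qquad Q=Q_\mu(Z),\qquad b=c(Z)-\frac{J\lambda}n=c(Z)-\int f(x,Z)d\mu .$$
These are bounded and $\mathcal D_1$-measurable, and $\|\mu\|\le\rho(Z)$. Apply (6) with $u=(\lambda+t_0b)/n$, where $t_0=1/\max|f|^2$. This gives
$$nr\ge E[v(Z)+t_0|b|^2]-O(\delta),$$
so $E|b|^2\to0$.

For fixed $z$, consider the measures $\mu'$ with $\|\mu'\|\le\rho(z)$ and $|c(z)-\int f(x,z)d\mu'|\le t$. By weak compactness, the largest distance from $Q_{\mu'}(z)$ to $\mathcal Q(z)$ tends to zero with $t$. By (5) and dominated convergence, the nearest point $Q^\circ\in\mathcal Q(Z)$ to $Q$ satisfies $E|Q-Q^\circ|^2\to0$.

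Identity (3) without observations gives $E[\Delta\mid Z]=\tau^2E[s\mid Z]$. Lemma 1 and (5) now yield
$$E[v(Z)+2\lambda^TQ\Delta]=Ev(Z)+E[\nabla v(Z)^T\Delta]+o(\delta)=V+o(\delta). \tag{8}$$

*Step 4: the lower bounds.* In (6) take
$$u=\lambda/n+\Sigma\beta,\qquad\beta=Q\big(e_1-\tfrac\alpha2e\big),\qquad A=\big(1-\tfrac\alpha2\big)\Sigma Q .$$
Then
$$\sum_j|f_j^T\Sigma\beta|\le(n\beta^T\Sigma\beta)^{1/2}=O_*(\delta^{1/2}),\qquad\max_j|u^Td_j|=O_*(\delta/n).$$
Consequently
$$u^TJ(\theta)u=u^TJu+2u^T\Big(\int\nabla^2\eta(x,Z)d\mu\Big)\Delta+O_*(\delta^{3/2}/n).$$
Up to a remainder of the same order, the first two terms inside the expectation in (6) equal $2u^T\{c(Z)+Q\Delta\}-u^T\Sigma^{-1}u$. This is
$$\frac{v(Z)+2\lambda^TQ\Delta}n+\frac\delta n\{G(\nu,Z)-\gamma|\lambda|^2\}+2\beta^T\Sigma(b-\gamma\delta\lambda+Q\Delta)-\beta^T\Sigma\beta .$$

Put $P=Q\Sigma Q$. The vector $\Delta-e_1$ is $\mathcal D_1$-measurable, and $E[\beta\mid\mathcal D_1]=0$. By (7), the last two terms therefore have expectation
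$$E\big[e_1^TPe_1-\tfrac\alpha4e^TPe\big]=E\big[\operatorname{tr}P\Sigma_1-\tfrac\alpha4\operatorname{tr}P\Sigma\big]+o(\delta/n).$$
If $\alpha=1$, then $\operatorname{tr}A^2=\frac14\operatorname{tr}P\Sigma$. If $\alpha=0$, then $\operatorname{tr}A^2=O(m^{-2})=o(\delta/n)$. With (8), this proves
$$\frac n\delta\Big(r-\frac Vn\Big)\ge E\big[G(\nu,Z)+\Psi_\alpha(Q,m\Sigma,\delta^{-2}\Sigma_1)\big]-C\gamma-o(1),$$
where $C$ does not depend on $\gamma$.

The two covariance arguments are bounded by $I/\gamma$, so $Q$ may be replaced by $Q^\circ$. Use $I\le M(\nu_0)$, the monotonicity of $\Psi_\alpha$, and $G(\nu+\gamma\nu_0)\le G(\nu)+C\gamma$. This gives
$$\frac n\delta\Big(r-\frac Vn\Big)\ge E\,\kappa_\alpha(\nu_1+\gamma\nu_0,Z)-C\gamma-o(1). \tag{9}$$

In case (d), the expectation is at least $E\kappa_*(Z)$, which tends to $\int\kappa_*\pi$.

In the other cases $\nu_1$ is independent of $Z$, and $\kappa_\alpha(\nu_1+\gamma\nu_0,\cdot)=O(1+|\nu_1|)=O(1/\delta)$. By (5), the expectation equals $EK_\alpha(\nu_1+\gamma\nu_0)+o(1)$. In case (c) this is at least $\inf K_1-o(1)$.

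In cases (a) and (b), let $\bar\nu$ be $\xi_1$ and $t\xi_1$ respectively. Then $\nu_1\ge\bar\nu$, and eventually $M(\nu_1+\gamma\nu_0)\le(1+C\gamma)M(\bar\nu)$. Since $\Psi_0\le2\Psi_\alpha$, it follows that $K_\alpha(\nu_1+\gamma\nu_0)\ge(1-2C\gamma)K_\alpha(\bar\nu)$.

Letting $\gamma\downarrow0$ proves all four lower bounds.

*Step 5: construction of the design.* Now fix an identifying allocation $\nu_1$ and a number $\gamma>0$. The first stage takes $\lceil\delta^{-2}\nu_1(x)\rceil$ observations at each $x$.

Choose allocations $\nu_\theta\ge\alpha\nu_1$ taking finitely many values, each dominating a positive multiple of $\nu_0$. Choose optimal measures $\mu_\theta$ with at most $L$ atoms. Put $M_\theta=M(\nu_\theta,\theta)$ and $Q_\theta=Q_{\mu_\theta}(\theta)$. By dominated convergence, the choices can be made so that
$$h(\theta)=G(\nu_\theta,\theta)+\Psi_\alpha\big(Q_\theta,M_\theta^{-1},M(\nu_1,\theta)^{-1}\big)$$
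satisfies $\int\{h-\kappa_\alpha(\nu_1,\cdot)\}\pi\le\gamma$.

Let $\lambda_\theta$ minimize $\lambda^TM_\theta\lambda$ over $\Lambda(\theta)$. By convexity it also minimizes $\lambda^TM_\theta\lambda_\theta$. Dropping subscripts, (2) gives
$$\|c-tM\lambda\|_\theta=\rho-t\lambda^TM\lambda/\rho+t\,\omega(t,\theta),$$
where $0\le\omega\le C$ and $\omega(t,\theta)\to0$ as $t\downarrow0$. Let $\mu'$ attain this norm for $t=\sqrt\delta$, with at most $L$ atoms. Then $\mu_n=(1-\sqrt\delta)\mu+\sqrt\delta\mu'$ satisfies $\|\mu_n-\mu\|\le C\sqrt\delta$, and
$$\int f\,d\mu_n=c-\delta M\lambda,\qquad\|\mu_n\|\le\rho-\delta\lambda^TM\lambda/\rho+\delta\,\omega(\sqrt\delta,\theta). \tag{10}$$

By the theorems of Lusin and Egorov, there is a compact $F\subset\Theta$ of $\pi$-probability arbitrarily near one on which $\nu_\theta,\lambda_\theta,Q_\theta$ are continuous and $\omega(\sqrt\delta,\cdot)\to0$ uniformly. Let $\tilde\theta$ be the first-stage MLE. Let $\bar\theta$ be a nearest point of $F$ if that point is within $\delta$ of $\tilde\theta$, and let $\bar\theta=\tilde\theta$ otherwise.

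Evaluate $\nu,M,\lambda,Q,\mu_n$ at $\bar\theta$. The second batch has two parts.

1. An *exploratory sample* has $\lceil m\nu(x)\rceil$ observations at each $x$. If $\alpha=1$, it includes the first stage, so only the missing observations are taken. If $\alpha=0$, it is entirely new.
2. The remaining $n'=n-m|\nu|-o(m)$ observations go to the atoms of $\mu_n$. Atom $x$ receives at least $\lceil(n'-2L)|\mu_n(x)|/\|\mu_n\|\rceil$ of them, and their mean is $\bar y_x$.

Let $\check\theta$ be the MLE from the exploratory sample, and put
$$\hat\psi=\psi(\check\theta)+\sum_x\mu_n(x)\{\bar y_x-\eta(x,\check\theta)\}+\frac1{2m}\operatorname{tr}(QM^{-1}).$$

*Step 6: its risk.* Put $H(\cdot)=\psi(\cdot)-\int\eta(x,\cdot)d\mu_n$. Then $\hat\psi-\psi(\theta)=U+Y$, where
$$U=\sum_x\mu_n(x)\{\bar y_x-\eta(x,\theta)\},\qquad Y=H(\check\theta)-H(\theta)+\frac1{2m}\operatorname{tr}(QM^{-1}).$$
Given the first stage and the exploratory sample, $Y$ is fixed and $U$ is centred. By (10), the conditional variance of $U$ is at most
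$$\frac{\|\mu_n\|^2}{n'-2L}\le\frac{v(\bar\theta)}n+\frac\delta n\big\{v(\bar\theta)|\nu|-2\lambda^TM\lambda+C\omega(\sqrt\delta,\bar\theta)+o(1)\big\}. \tag{11}$$

By (4), $W=\sqrt m(\check\theta-\theta)$ and $W_1=(\bar\theta-\theta)/\delta$ are $O_*(1)$ uniformly in $\theta$. Also $\nabla H(\bar\theta)=\delta M\lambda$ and $\nabla^2H(\theta')=Q+O(\sqrt\delta+|\theta'-\bar\theta|)$. Integrating $\nabla H$ from $\theta$ to $\check\theta$ gives
$$\sqrt{\frac n\delta}\,Y=W^TM\lambda-W^TQW_1+\frac{W^TQW+\operatorname{tr}(QM^{-1})}{2\delta\sqrt m}+O_*(\sqrt\delta). \tag{12}$$
Since $v$ is Lipschitz, (11) and (12) imply that, for large $n$,
$$\frac n\delta\Big\{E_\theta(\hat\psi-\psi)^2-\frac{v(\theta)}n\Big\}\le C\quad\text{for all }\theta\in\Theta, \tag{13}$$
with $C$ independent of $F$.

Now let $\theta\in F$ be interior to $\Theta$, a density point of $F$, and a point where $v$ is differentiable. At a density point, $\operatorname{dist}(\theta+u,F)=o(|u|)$. Hence $\bar\theta-\tilde\theta=o_P(\delta)$. Moreover $\bar\theta\in F$ and $\nu_{\bar\theta}=\nu_\theta$ with probability tending to one.

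The usual linearization of least squares on a fixed finite support shows that $(W,W_1)$ has a centred Gaussian limit. Its variances are $\Gamma=M_\theta^{-1}$ and $\Gamma_1=M(\nu_1,\theta)^{-1}$. The cross-covariance is $\alpha\Gamma$, because the two samples are nested if $\alpha=1$ and disjoint if $\alpha=0$.

In the limit, write $W_1=\alpha W+W'$, with $W'$ independent of $W$ and of variance $\Gamma_1-\alpha\Gamma$. The right side of (12) converges in law, with all moments, to
$$W^TM\lambda-W^TQW'-\tfrac\alpha2\{W^TQW-\operatorname{tr}Q\Gamma\},$$
with coefficients evaluated at $\theta$. The three terms are centred and uncorrelated, so the second moment is $\lambda^TM\lambda+\Psi_\alpha(Q,\Gamma,\Gamma_1)$.

Since the limit of $W_1$ is centred, $E_\theta v(\bar\theta)=v(\theta)+o(\delta)$. Adding (11) shows that the left side of (13) has upper limit at most $h(\theta)$.

Integrate, using (13) and Fatou's lemma. Then let the probability of $F$ tend to one, and let $\gamma\downarrow0$. This gives the upper bound $K_\alpha(\nu_1)$ and proves (a), (b) and (c).

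*Step 7: three stages.* Choose finitely many identifying allocations $\nu^i$ with
$$\int\min_i\kappa_1(\nu^i,\theta)\pi(\theta)d\theta\le\int\kappa_*\pi+\gamma,$$
and let $i(\theta)$ be a minimizing index. Begin with $n_0$ observations at each support point of $\nu_0$, where $n_0\to\infty$ and $n_0=o(n^{2/3})$.

Infinitely many such observations determine $\theta$. By martingale convergence, the posterior mode of $i(\theta)$ is therefore correct with probability tending to one. On the remaining observations, run the two-stage procedure that belongs to the selected index.

Bound (13) controls wrong selections, and $V/(n-O(n_0))=V/n+o(n^{-4/3})$. The pointwise bound of Step 6, with tolerances tending to zero, proves (d). ∎

**Remark.** No lower rate is imposed on $n_1$ in (a). A diagonal argument therefore gives the following statement for the regime of [8], where $n$ grows with $n_1$ fixed:
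$$\lim_{n_1\to\infty}\limsup_{n\to\infty}\big|\sqrt{n_1}\{n\,r_n(n_1,\xi_1)-V\}-K_0(\xi_1)\big|=0 .$$

To decide when the constants are positive, define
$$\mathcal N(\theta)=\{w:\text{for some }C,\ w^TM(\nu)w\le C\,G(\nu)\text{ for all allocations }\nu\}.$$
This is the subspace of directions in which information has a cost. An optimal design $\xi$ has $G(\xi)=0$ by the Cauchy–Schwarz inequality, so $\mathcal N\subset\ker M(\xi)$. Let $\Pi$ be the orthogonal projector on $\mathcal N$.

**Proposition 1.** *For every identifying $\nu_1$, $\kappa_0(\nu_1,\theta)>0$ if and only if $Q\Pi\ne0$ for all $Q\in\mathcal Q(\theta)$. Likewise, $\kappa_*(\theta)>0$ if and only if $\Pi Q\Pi\ne0$ for all $Q\in\mathcal Q(\theta)$.*

**Proof.** If $\Pi\ne0$, the bound $\Pi M(\nu)\Pi\le CG(\nu)\Pi$ implies $M(\nu)^{-1}\ge\Pi/\{CG(\nu)\}$. Since $\mathcal Q(\theta)$ is compact, both conditions are sufficient.

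For necessity, write
$$\operatorname{tr}[(I-\Pi)M(\nu+\nu_0)^{-1}]=\max_X\operatorname{tr}[2X^T(I-\Pi)-X^TM(\nu+\nu_0)X].$$
The matrix $X$ can be confined to a fixed ball. By Sion's minimax theorem, the infimum over the convex set $\{M(\nu):G(\nu)\le1\}$ can be exchanged with the maximum. For fixed $X$, that infimum is $-\infty$ unless the columns of $X$ lie in $\mathcal N$, and then it is nonpositive. So the left side has infimum zero.

There are thus identifying allocations of bounded cost whose inverse information matrices converge to some $\Sigma=\Pi\Sigma\Pi$. If the stated condition fails for some $Q$, the curvature term tends to zero along this sequence. Multiplying the allocations by a small constant makes the cost arbitrarily small as well. ∎

Scaling gives $\kappa_1(t\xi_1,\theta)\le tv+t^{-1/2}\kappa_0(\xi_1,\theta)$. Hence the constants in (a), (c) and (d) all vanish if a nonsingular optimal design exists for almost every $\theta$.

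**Corollary 1.** *Suppose that $K_0(\xi_1)>0$ and $n_1\to\infty$. Then $r_n(n_1,\xi_1)-V/n=O(n^{-4/3})$ only if $n_1$ has exact order $n^{2/3}$. With $n_1$ of order $\sqrt n$, the smallest loss is of order $n^{3/4}$ observations.*

**Proof.** Theorem 1(a) gives the last assertion and excludes subsequences with $n_1=o(n^{2/3})$. By Proposition 1, $\mathcal N\ne\{0\}$ with positive probability, and there $G(\xi_1,\theta)>0$. Since $\kappa_1(\nu_1,\theta)\ge G(\nu_1,\theta)$, inequality (9) excludes subsequences with $n_1/n^{2/3}\to\infty$. ∎

The last theorem returns to the MLE $\hat\theta$ based on all the data. With every quantity evaluated at $\hat\theta$, put
$$a=J^{-1}c,\qquad\hat Q=\nabla^2\psi-\sum_j\{a^Tf(x_j)\}\nabla^2\eta(x_j),\qquad\hat B=\tfrac12\operatorname{tr}(\hat QJ^{-1}).$$
Here $\hat B$ is the Cox–Snell estimate of the bias of $\psi(\hat\theta)$, in the form given by Box [3]. The usual correction subtracts it.

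**Theorem 2.** *Suppose that the sample is $m$-identifying with $m\ge n^{2/3}$, and that $a=O_*(1/n)$. Then $\hat B=O_*(1/m)$ and*
$$E[\psi(\theta)\mid\text{data}]=\psi(\hat\theta)+\hat B+O(n^{-5/6})\quad\text{in }L^2 .$$
*In particular, $E[\psi(\hat\theta)-\psi(\theta)]=-E\hat B+O(n^{-5/6})$.*

*The designs of Steps 5 and 7 satisfy these hypotheses. Theorem 1 therefore remains true when the estimator is required to be $\psi(\hat\theta)+\hat B$. In case (a), $\psi(\hat\theta)$ itself suffices.*

**Proof.** The bound on $\hat B$ follows from $J^{-1}=O(1/m)$ and $\hat Q=O_*(1)$. By (4), $e=\theta-\hat\theta=O_*(n^{-1/3})$. The MLE lies on the boundary with probability smaller than any power of $n$, so that event can be ignored.

Define $f_j,d_j,R_j$ as in Step 2, with $\hat\theta$ in place of $Z$. The likelihood equation gives
$$S=Je+\sum f_jR_j-\sum\varepsilon_jd_j .$$
Since $d_j$ is constant on groups, the last sum is at most $C|e|\sqrt n\sum_g|\chi_g|=O_*(n^{1/6})$. Multiplying the equation by $a^T$, and then by $J^{-1}$, gives
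$$\psi(\theta)-\psi(\hat\theta)=a^TS+\tfrac12e^T\hat Qe+O_*(n^{-5/6}),\qquad e=J^{-1}S+O_*(n^{-1/2}).$$
Thus $e^T\hat Qe$ may be replaced by $e^T\hat QJ^{-1}S$. By (3), the conditional expectations of $a^TS$ and $e^T\hat QJ^{-1}S$ are $0$ and $2\hat B$, up to $O(1/n)$ in $L^2$. This proves the expansion.

For the design of Step 5, (10) gives $\|\mu_n\|=\rho+O(\delta)$ and
$$\int|\rho\operatorname{sgn}\mu_n-\lambda^Tf|\,d|\mu_n|=\rho\|\mu_n\|-\lambda^T\!\int f\,d\mu_n=O(\delta).$$
Hence $J(\bar\theta)\lambda/n=c(\bar\theta)+O(\delta)$. The same holds at $\hat\theta$ with remainder $O_*(\delta)$, so $a=\lambda/n+O_*(\delta/m)=O_*(1/n)$. The extra observations of Step 7 do not affect this.

Finally, the risk of any estimator exceeds that of the posterior mean by their squared $L^2$ distance. In case (a), $E\hat B^2=O(m^{-2})=o(\delta/n)$. ∎

**Remark.** The same verification covers the plug-in procedure, whose second stage is the optimal design at $\tilde\theta$, when $n_1$ has order $n^{2/3}$. The leading average bias is then *minus* the Cox–Snell bias, and the usual correction doubles it.

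## 5. Example: a dose-response model

### 5.1 Singular optimal designs under the Emax model

Let $\eta(x,\theta)=\theta_0+\theta_1z(x)$, with $z(x)=x/(x+\theta_2)$ and $\mathcal X=[0,\bar x]$. Let $\Theta$ be a box on which $\theta_1,\theta_2>0$. The functions $u^Tf$ are exactly the polynomials in $z$ of degree at most two. Every allocation with at least three doses is identifying. Consider two targets:

- the *minimum effective dose* (MED), defined by $\eta(\psi,\theta)-\eta(0,\theta)=D$ for a given $D>0$;
- the *area under the effect curve*, $\psi=\int_0^{\bar x}\{\eta(x,\theta)-\eta(0,\theta)\}dx$.

In both cases
$$c=q\,\{f(x^*)-f(0)\} \tag{14}$$
for smooth functions $q(\theta)\ne0$ and $x^*(\theta)$. For the MED, $x^*=\psi$. For the area, $z(x^*)=\int z^2dx/\int z\,dx$.

Put $\zeta(x)=z(x)/z(x^*)$ and $\bar\zeta=\zeta(\bar x)$, and assume $1<\bar\zeta<2$ on $\Theta$. For the MED this says that $D$ lies strictly between one half and the whole of the effect at the top dose. For the area it always holds. Indeed, when $x$ is uniform, $z$ has an increasing density, so $z(x^*)\ge\frac23z(\bar x)$.

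The polynomial $1-2(1-\zeta)^2$ equals $-1$ at dose $0$ and $1$ at $x^*$, and has smaller modulus elsewhere. Hence $q([x^*]-[0])$ is the unique optimal measure, and $\rho=2|q|$. For the MED this is the two-point design of [6]. The vector $\lambda$ is also unique, since $\lambda^Tf$ has prescribed values at these doses and is stationary at $x^*$. It follows that
$$G(\nu)=4v\int\zeta(2-\zeta)(1-\zeta)^2d\nu . \tag{15}$$

### 5.2 The second-order constants

Define $w$ by $w^Tf=\zeta(\zeta-1)$, and put $g=4v(2/\bar\zeta-1)$.

**Proposition 2.** *For both targets, $Qw=q\,\zeta'(x^*)\nabla x^*$, and*
$$\frac{\kappa_0(\nu_1,\theta)}{v}=2\sqrt{\frac2{\bar\zeta}-1}\;\frac{\theta_2}{x^*+\theta_2}\;\frac{\{\nabla x^{*T}M(\nu_1)^{-1}\nabla x^*\}^{1/2}}{x^*},\qquad\kappa_*=\frac32\,|g\,w^TQw|^{2/3}. \tag{16}$$
*For the MED, the constants in Theorem 1(a)–(c) are positive and that in (d) is zero. For the area, all four are positive.*

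**Proof.** Differentiate (14) and multiply by $w^T$. This gives $Qw$, because $w^Tf$ vanishes at $0$ and $x^*$.

If $w^TM(\nu)w=j$, then $G(\nu)\ge gj$ by (15), and $M(\nu)^{-1}\ge ww^T/j$. Both bounds are approached by putting a suitable mass at $\bar x$ and unbounded masses at $0$ and $x^*$. Hence
$$\kappa_0=\inf_{j>0}\Big\{gj+\frac{w^TQM(\nu_1)^{-1}Qw}j\Big\},\qquad\kappa_*=\inf_{j>0}\Big\{gj+\frac{(w^TQw)^2}{2j^2}\Big\},$$
which gives (16).

For the area, $x^*$ is an analytic function of $\theta_2$ alone. It tends to $0$ as $\theta_2\to0$ and to $2\bar x/3$ as $\theta_2\to\infty$, so it is not constant. The last coordinate of $w$ is nonzero. Thus $w^T\nabla x^*\ne0$ almost everywhere, and all the constants are positive.

For the MED, $\nabla x^*=c$ and $w^Tc=0$, so $\kappa_0>0$ and $\kappa_*=0$. It remains to show that $\inf K_1>0$.

Suppose that $K_1(\nu^i)\to0$. Along a subsequence, $\kappa_1(\nu^i,\cdot)\to0$ at $\pi$-almost every parameter. Choose two such parameters with different $x^*$. The sum of their integrands in (15) is at least a positive multiple of $x$. Since $\kappa_1\ge G$, it follows that $\int x\,d\nu^i\to0$. Therefore
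$$c^TM(\nu^i)^{-1}c\ge\frac{(\partial\psi/\partial\theta_1)^2}{\int z^2d\nu^i}\to\infty,$$
and $\kappa_0(\nu^i,\theta)\to\infty$ by (16). But $\Psi_1\ge\frac12\Psi_0$ and scaling give $\kappa_1\ge\kappa_0/\sqrt2$, a contradiction. ∎

By (16), the relative loss from a small first stage is proportional to the coefficient of variation of the interim estimate of $x^*$, rather than to its square. The optimal second stage sends a fraction of order $n_1^{-1/2}$ of the subjects to the top dose, which the locally optimal design never uses.

The bias reversal is visible for the area. Take the plug-in procedure with first stage $(n^{2/3},\xi_1)$. Its second-stage information has rank two, so in probability
$$n^{2/3}J(\hat\theta)^{-1}\to\frac{ww^T}{w^TM(\xi_1)w}.$$
The measure $\sum_j\{a^Tf(x_j)\}[x_j]$ represents $c(\hat\theta)$, and its first-stage part tends to zero. It therefore converges to the optimal measure, and $\hat Q\to Q$. Theorem 2 gives, for every $\pi$ satisfying A2,
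$$n^{2/3}E[\psi(\hat\theta)-\psi(\theta)]\to-\int\frac{w^TQw}{2\,w^TM(\xi_1)w}\,\pi(\theta)d\theta .$$
The fraction is nonzero almost everywhere, and the Cox–Snell formula predicts the opposite sign.

## 6. Conclusions

One variational problem gives the second-order cost of a two-stage experiment, from a slowly growing first stage up to one of order $n^{2/3}$. Exchanging an infimum and an integral in it gives the cost with three or more stages. A very small first stage is harmless at this order when two further stages follow it, but can be costly when only one does.

For the minimum effective dose in Section 5, every two-stage procedure loses at least a multiple of $n^{2/3}$ observations, and a third stage removes that term. For the area under the curve, no number of stages removes it. The MLE attains the optimal constants once the Cox–Snell bias is added to it.

The results concern a scalar target, a known error variance and risks averaged against a smooth density. When a constant vanishes, the next term of the expansion is not determined here.
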